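# Limits of Matrix Learning in Quasi-Newton Methods with Inexact One-Dimensional Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately the BFGS and DFP methods can learn the inverse Hessian of a strictly convex quadratic function of $n$ variables. Krutikov et al. showed that $n-1$ exact descents or orthogonalization steps suffice for exact learning. We prove that, when the initial matrix residual is definite, fewer do not suffice even for approximate learning. Suppose that the eigenvalues of this residual have moduli in $[a,b]$, and that all but at most $n-2$ steps have a relative descent error of at least $\delta$ and are not followed by an orthogonalization. Then, the norm of the BFGS residual never falls below $\min\{a,\delta^2/b\}$, and this constant is sharp. For a constant nonzero descent error and generic initial data, we find the limit of the BFGS matrices in closed form. After a rational change of the matrix variable, the whole infinite run is a single learning step. For generic data and descent errors bounded away from zero, multiplying the initial matrix by a large factor $K$ leaves a residual of exact order $1/K$ in BFGS and $1/K^2$ in DFP. We also give a local version of the BFGS lower bound for non-quadratic functions.

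**Keywords:** quasi-Newton method; matrix learning; inexact line search; lower bound

**MSC:** 90C53

## 1. Introduction

A quasi-Newton method (QNM) minimizes a smooth function while learning the inverse of its Hessian from gradient differences [1]. The same steps serve both purposes, so the method does not freely choose its training data.

Much more is known about the minimization than about the learning. Superlinear convergence does not require the matrices to approach the inverse Hessian [2], and the explicit rates in [3,4] concern the iterates. Greedy methods obtain convergence of the matrices by separating the learning vectors from the steps [5].

For the classical methods, Ge and Powell [6] proved that the BFGS and DFP matrices converge under unit steps, and they identified the limit on quadratic functions. Stoer [7] extended the convergence result to the restricted Broyden class and to asymptotically exact searches. In these settings, the error of the one-dimensional descent tends to zero. Powell studied termination when only some searches are exact [8] and compared BFGS with DFP in two variables [9]. Modified methods that terminate without exact searches are given in [10].

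Krutikov, Tovbis, Stanimirović, Kazakovtsev, and Karabašević [11] treat the matrix update as a Kaczmarz learning process, whose rate depends on the orthogonality of the learning vectors. They show that $n-1$ exact descents or orthogonalization steps complete the learning on a quadratic function. They also recommend a large initial matrix, and they attribute the advantage of BFGS over DFP to its more orthogonal learning vectors.

In this paper, we establish how far these results can be improved. Our tool is a map that carries vectors orthogonal to one descent direction to vectors orthogonal to the next. It changes a certain quadratic form by a single square, whose sign is set by the descent error. On quadratic functions, this gives three results.

1. For a definite initial residual, the number $n-1$ cannot be reduced. With fewer accurate steps, the residual stays above an explicit positive level, however many other steps are made.
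2. For a constant nonzero descent error and generic data, the limiting BFGS matrix and descent direction are explicit functions of the initial data.
3. For generic data, descent errors bounded away from zero, and a large initial matrix, DFP learns the matrix more accurately than BFGS.

We know of no earlier lower bound of this kind, and of no earlier formula for the limit when the descent error does not vanish. All the results concern the matrices, not the number of iterations needed to minimize the function.

Section 2 describes the methods and constructs the map. Section 3 proves the lower bound. Section 4 finds the limit of the BFGS matrices and shows that the bound is sharp. Section 5 examines the normalization of the initial matrix, and Section 6 treats non-quadratic functions. Section 7 gives an example, and Section 8 concludes.

## 2. Matrix Learning with an Inexact One-Dimensional Descent

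Consider the function $f(x)=\frac12\langle x-x^*,A(x-x^*)\rangle$ on $\mathbb R^n$, where $A>0$ and $n\ge2$. Both methods are affine invariant, so we pass to coordinates in which $f(x)=\frac12\|x\|^2$. A metric matrix $H$ then becomes $A^{1/2}HA^{1/2}$. In these coordinates, the learning error at step $k$ is the *residual*
$$R_k=H_k-I .$$
We use the Euclidean norm for vectors and the spectral norm for matrices, and we write $W(z)=I-zz^T/\langle z,z\rangle$.

Following [11], a step along a unit learning vector $z_k$ has the form
$$x_{k+1}=x_k-\gamma_k\langle x_k,z_k\rangle z_k,\qquad \gamma_k\in(0,2).$$
Its relative *descent error* is
$$\varepsilon_k=1-\gamma_k=\frac{\langle\nabla f(x_{k+1}),z_k\rangle}{\langle\nabla f(x_k),z_k\rangle}. \tag{1}$$
An exact descent has $\varepsilon_k=0$, and the strong Wolfe condition is an upper bound on $|\varepsilon_k|$.

Let us denote
$$W_k=W(z_k),\quad p_k=W_kR_kz_k,\quad h_k=\langle z_k,H_kz_k\rangle,\quad \alpha_k=\langle z_k,H_k^{-1}z_k\rangle .$$
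The updating equations are
$$\text{BFGS:}\quad R_{k+1}=W_kR_kW_k, \tag{2}$$
$$\text{DFP:}\quad R_{k+1}=W_kR_kW_k-\frac{p_kp_k^T}{h_k},\qquad H_{k+1}^{-1}-I=W_k(H_k^{-1}-I)W_k. \tag{3}$$
The two equations in (3) are the usual equivalent forms of DFP [1]. Starting from $H_0>0$, both methods maintain
$$0<H_k\le\Lambda I,\qquad \Lambda=\max\{1,\|H_0\|\}.$$

We allow two kinds of steps. In a *quasi-Newton step*, $z_k$ is parallel to $H_kx_k$. In an *orthogonalization step*, $z_k$ is parallel to $p_{k-1}\neq0$. The latter is the additional step of the methods BFGS_V and DFP_V in [11]. Step 0 is a quasi-Newton step, and afterwards the two kinds may be mixed arbitrarily. The run stops if $x_k=0$.

For $e_k=0$, the following lemma is a form of the direction formula in Theorem 9 of [11].

**Lemma 1.** *At every step, $H_kx_k=c_kz_k+e_k$, where $c_k\ne0$, $e_k\perp z_k$, and $R_ke_k=0$. Moreover,*
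$$H_{k+1}x_{k+1}=e_k+c_k\alpha_k(\varepsilon_kz_k-q_kp_k), \tag{4}$$
*where $q_k=1$ for BFGS and $q_k=1/(h_k\alpha_k)$ for DFP.*

**Proof of Lemma 1.** At a quasi-Newton step, the decomposition holds with $e_k=0$. Suppose that it holds at step $k$. Here and below, we omit the index $k$ and mark the index $k+1$ with a plus sign.

Write $H^{-1}z=\alpha z+d$ with $d\perp z$. Multiplying by $H$ and separating the components gives
$$WHd=-\alpha p,\qquad \langle p,d\rangle=1-\alpha h .$$
Hence, $H^+d=-\alpha p$ for BFGS and $H^+d=-p/h$ for DFP. In both cases,
$$H^+d=-\alpha qp. \tag{5}$$
Since $x=cH^{-1}z+e$, we have $x^+=e+c(\varepsilon\alpha z+d)$. Also, $H^+z=z$. Finally, $H^+e=e$, because $We=e$, $Re=0$, and $\langle p,e\rangle=\langle z,Re\rangle=0$. This proves (4).

If the next step is an orthogonalization step, then (4) is the required decomposition, with $e^+=e+c\alpha\varepsilon z$. □

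We call $u$ a *test vector* at step $k$ if it is orthogonal to both $z_k$ and $H_kx_k$. At a quasi-Newton step, the two conditions coincide. For real numbers $a,b$, define
$$Q_k(u)=\begin{cases}\langle u,(R_k-aI)(R_k-bI)u\rangle&\text{for BFGS},\\ \langle u,H_k^{-1}(R_k-aI)(R_k-bI)u\rangle&\text{for DFP}.\end{cases} \tag{6}$$
We set $\sigma=1$ for BFGS and $\sigma=\Lambda$ for DFP.

**Lemma 2.** *Let $u$ be a test vector at step $k$, and let*
$$u^+=u+\tau z_k,\qquad\text{where}\quad \varepsilon_k\tau=q_k\langle p_k,u\rangle. \tag{7}$$
*Then, $u^+\perp H_{k+1}x_{k+1}$ and*
$$Q_{k+1}(u^+)=Q_k(u)+(ab-\theta_k\varepsilon_k^2)\tau^2, \tag{8}$$
*where $\theta_k=1$ for BFGS and $\theta_k=h_k\alpha_k^2$ for DFP. In both cases, $\theta_k\ge1/\sigma$. For BFGS, we also have*
$$\langle u^+,R_{k+1}u^+\rangle=\langle u,R_ku\rangle,\qquad (R_{k+1}+\varepsilon_kI)u^+=(R_k+\varepsilon_kI)u. \tag{9}$$

**Proof of Lemma 2.** A test vector is orthogonal to $e$, so (4) and (7) give $u^+\perp H^+x^+$. Note that
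$$Wu^+=u,\qquad \|u^+\|^2=\|u\|^2+\tau^2,\qquad \langle z,Ru\rangle=\langle p,u\rangle.$$

For BFGS, it follows that $R^+u^+=WRu=Ru-\varepsilon\tau z$. This gives (9) and $\|R^+u^+\|^2=\|Ru\|^2-\varepsilon^2\tau^2$. Expanding (6), we obtain (8).

For DFP, let $S=H^{-1}-I$. Then,
$$H^{-1}(R-aI)(R-bI)=R+(1+a)(1+b)S+abI .$$
By (3), $\langle u^+,S^+u^+\rangle=\langle u,Su\rangle$ and
$$\langle u^+,R^+u^+\rangle=\langle u,Ru\rangle-\langle p,u\rangle^2/h=\langle u,Ru\rangle-h\alpha^2\varepsilon^2\tau^2 .$$
This proves (8). The Cauchy–Schwarz inequality gives $h\alpha\ge1$, and therefore $h\alpha^2\ge\alpha\ge1/\Lambda$. □

If $\varepsilon_k\ne0$, then (7) defines a linear map, which is injective because $W_ku^+=u$. Between two quasi-Newton steps, it is thus a bijection from $z_k^\perp$ onto $z_{k+1}^\perp$.

## 3. Lower Bound on the Matrix Residual

Fix $\delta>0$. We call step $j$ *accurate* if $|\varepsilon_j|<\delta$ or if it is followed by an orthogonalization step. Let $m_k$ be the number of accurate steps among steps $0,\dots,k-1$. Let $N_k[a,b]$ be the number of eigenvalues of $R_k$ in $[a,b]$, counted with multiplicity.

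**Theorem 1.** *Let $a\le b$ and $\sigma ab\le\delta^2$. Then, every run of BFGS or DFP described in Section 2 satisfies*
$$N_k[a,b]\ \ge\ N_0[a,b]-1-m_k. \tag{10}$$

**Proof of Theorem 1.** We construct subspaces $U_j$ of dimension at least $N_0[a,b]-1-m_j$ on which $Q_j\le0$. Whenever step $j$ is made, $U_j$ will consist of test vectors.

For $U_0$, take the span of the eigenvectors of $R_0$ with eigenvalues in $[a,b]$ and intersect it with $z_0^\perp$.

If step $j$ is not accurate, let $U_{j+1}$ be the image of $U_j$ under (7). The dimension is preserved. Since $\theta_j\varepsilon_j^2\ge\delta^2/\sigma\ge ab$, Equation (8) gives $Q_{j+1}\le0$ on $U_{j+1}$. The next step is a quasi-Newton step, so the new vectors are test vectors by Lemma 2.

If step $j$ is accurate, let $U_{j+1}=U_j\cap p_j^\perp$. The dimension drops by at most one, and Lemma 2 applies with $\tau=0$. These vectors are orthogonal to both $p_j$ and $H_{j+1}x_{j+1}$, so they are test vectors for either kind of step.

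Finally, $Q_k$ is positive definite on the span of the eigenvectors of $R_k$ with eigenvalues outside $[a,b]$. This span meets $U_k$ only at zero. Therefore, $\dim U_k\le N_k[a,b]$. □

**Corollary 1.** *Let $R_0$ be positive or negative definite, with the moduli of its eigenvalues in $[a,b]$, $a>0$. Then, at least $n-1-m_k$ eigenvalues of $R_k$ have modulus at least*
$$s=\min\left\{a,\ \frac{\delta^2}{\sigma b}\right\}. \tag{11}$$
*In particular, $\|R_k\|\ge s$ as long as $m_k\le n-2$.*

**Proof of Corollary 1.** Apply Theorem 1 to $[s,b]$ or to $[-b,-s]$. □

Thus, the count $n-1$ in Theorems 10 and 11 of [11] cannot be improved by any rule for choosing step lengths or placing orthogonalizations. This remains true if exact learning is replaced by the requirement $\|R_k\|<s$.

As an example, consider the iteration $x_{k+1}=x_k-\beta H_k\nabla f(x_k)$ with a fixed learning rate $\beta\in(0,1)$, and let $H_0\le\beta(2-\beta)I$. Then, $\sigma=1$ and $\gamma_k=\beta/\alpha_k\le\beta$, so no step is accurate for $\delta=1-\beta$. We apply Theorem 1 to $[-1,-\delta^2]$. In both methods, at least $n-1$ eigenvalues of every $H_k$ are at most $\beta(2-\beta)$, while their correct value is 1.

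The lower bound also limits the degree of orthogonality, which is measured in [11] by the smallest eigenvalue of a Gram matrix.

**Corollary 2.** *Under the conditions of Corollary 1, consider a BFGS run without accurate steps. Let $\mu_i$ be the smallest eigenvalue of the Gram matrix of $z_{in},\dots,z_{in+n-1}$. Then,*
$$\prod_{k\ge1}\langle z_{k-1},z_k\rangle^2\ge(s/b)^{n-1},\qquad \sum_{i\ge0}\mu_i\le\tfrac12\ln(b/s). \tag{12}$$

**Proof of Corollary 2.** For $k\geq1$, let $D_k$ be the determinant of the restriction of $R_k$ to $z_{k-1}^\perp$. Since $R_kz_{k-1}=0$, the adjugate matrix is $\operatorname{adj}R_k=D_kz_{k-1}z_{k-1}^T$. By (2),
$$D_{k+1}=\langle z_k,(\operatorname{adj}R_k)z_k\rangle=D_k\langle z_{k-1},z_k\rangle^2.$$
We have $|D_1|\le b^{n-1}$, and $|D_k|\ge s^{n-1}$ by Corollary 1. This proves the first inequality.

Each of the $n-1$ adjacent pairs in cycle $i$ satisfies
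$$\mu_i\le1-|\langle z_{k-1},z_k\rangle|\le-\ln|\langle z_{k-1},z_k\rangle|.$$
Summation over the pairs and cycles proves the second inequality. □

In such a run, the hypothesis $\mu_i\ge\mu_0$ of the rate estimates in [11] can hold for at most $\ln(b/s)/(2\mu_0)$ cycles, regardless of the dimension.

## 4. The Limit of the Metric Matrices in the BFGS Method

In this section, we consider BFGS with quasi-Newton steps only and with all $\varepsilon_k\ne0$. Such a run is infinite.

**Assumption 1.** *No eigenvector of $H_0$ is orthogonal to $x_0$.*

This holds for generic data and implies that the eigenvalues of $H_0$ are simple. In general, the run stays in the Krylov subspace generated by $H_0$ and $x_0$. The assumption holds on that subspace, and $H_k=H_0$ on its orthogonal complement.

By (2), $\|R_k\|$ does not increase, so the sequence $(R_k,z_k)$ has limit points.

**Lemma 3.** *Let Assumption 1 hold, and let $0<|\varepsilon_k|\le\delta$ for all $k$. Then, every limit point $(R_*,z_*)$ satisfies $R_*z_*=0$ and $\|R_*\|\le\delta$. If $|\varepsilon_k|=\delta$ for all $k$, then $\|R_*\|<\delta$.*

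**Proof of Lemma 3.** As in the classical analysis [2], the update (2) decreases the squared Frobenius norm by at least $\|R_kz_k\|^2\ge\|p_k\|^2$. Hence, $R_*z_*=0$.

Let $|R|=(R^2)^{1/2}$. Splitting $R$ into its positive and negative parts and using the triangle inequality for the trace norm, we obtain
$$\operatorname{tr}|WRW|\le\operatorname{tr}(W|R|W)=\operatorname{tr}|R|-\langle z,|R|z\rangle.$$
Consequently,
$$\sum_k\|p_k\|^2<\infty,\qquad \sum_k\langle z_k,|R_k|z_k\rangle<\infty. \tag{13}$$
The signs of the learning vectors do not affect the method. By (4), we may choose them so that
$$\nu_kz_{k+1}=p_k-\varepsilon_kz_k,\qquad \nu_k=(\|p_k\|^2+\varepsilon_k^2)^{1/2}.$$

For a real number $t$, let $\eta_k=\operatorname{adj}(tI-R_k)z_k$ and $\zeta_k=\langle\eta_k,z_k\rangle$. We claim that
$$(tI-R^+)W\eta=\zeta p,\qquad \nu\eta^+=tW\eta-\varepsilon\zeta z. \tag{14}$$
The first identity follows by applying $W$ to $(tI-R)\eta=\det(tI-R)z$. It implies
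$$(tI-R^+)(tW\eta-\varepsilon\zeta z)=t\zeta\nu z^+.$$
The number $\zeta$ is the determinant of the compression of $tI-R$ to $z^\perp$, so $t\zeta=\det(tI-R^+)$. This proves the second identity when $tI-R^+$ is invertible. Both sides are polynomials in $t$, so it holds for all $t$.

Suppose now that $t\ne0$ is an eigenvalue of $R_*$. The matrix $\operatorname{adj}(tI-R_0)$ is either invertible or a nonzero multiple of the projector onto an eigenvector of $H_0$. Thus, $\eta_0\ne0$ by Assumption 1, and all $\eta_k\ne0$ by (14). On the other hand, along a subsequence,
$$\eta_k\to\operatorname{adj}(tI-R_*)z_*=t^{-1}\det(tI-R_*)z_*=0 .$$
We therefore reach a contradiction if, for all large $k$,
$$\|\eta_{k+1}\|^2\ge(1-\omega_k)\|\eta_k\|^2,\qquad\text{where }\omega_k\ge0,\quad\sum_k\omega_k<\infty. \tag{15}$$

First, let $|\varepsilon_k|=\delta$ for all $k$, and let $|t|\ge\delta$. Then, (14) gives $\nu^2\|\eta^+\|^2\ge\delta^2\|\eta\|^2$. Hence, (15) holds with $\omega_k=\|p_k\|^2/\delta^2$. This proves the last statement of the lemma.

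In the general case, let $|t|>\delta$. Then, $\nu_k<|t|$ for large $k$. By (14),
$$\nu^2(\|\eta^+\|^2-\|\eta\|^2)=(t^2-\nu^2)\|W\eta\|^2-\zeta^2\|p\|^2. \tag{16}$$
Every real $r$ satisfies $t^2\ge(t-r)^2(1-2|r|/|t|)$, because $(1+\xi)^2(1-2\xi)\le1$ for $\xi\ge0$. We apply this to the eigenvalues of $R^+$ and use the first identity in (14). Since $|R^+|z=0$, we obtain
$$t^2\|W\eta\|^2\ge\zeta^2\Big(\|p\|^2-\frac{2}{|t|}\langle p,|R^+|p\rangle\Big)=\zeta^2\Big(\|p\|^2-\frac{2\nu^2}{|t|}\langle z^+,|R^+|z^+\rangle\Big).$$
Multiply this by $1-\nu^2/t^2\in(0,1)$, substitute into (16), and use $\zeta^2\le\|\eta\|^2$. We obtain (15) with
$$\omega_k=\frac{\|p_k\|^2}{t^2}+\frac{2}{|t|}\langle z_{k+1},|R_{k+1}|z_{k+1}\rangle,$$
which is summable by (13). □

**Theorem 2.** *Let Assumption 1 hold, and let $\gamma_k=\gamma\ne1$ for all $k$, where $\gamma$ is not an eigenvalue of $H_0$. Denote*
$$\varepsilon=1-\gamma,\qquad \varphi(r)=\frac{r}{(r+\varepsilon)^2},\qquad w=(H_0-\gamma I)^{-1}H_0x_0 .$$
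*Then, the BFGS learning vectors converge, up to sign, to $w/\|w\|$. The residuals converge to the unique symmetric matrix $R_\infty$ such that $\|R_\infty\|<|\varepsilon|$ and*
$$\varphi(R_\infty)=W(w)\,\varphi(R_0)\,W(w). \tag{17}$$
*Explicitly, $R_\infty$ is obtained by applying $\psi(\xi)=4\varepsilon^2\xi/(1+\sqrt{1-4\varepsilon\xi})^2$ to the right-hand side of (17).*

**Proof of Theorem 2.** Note that $R_0+\varepsilon I=H_0-\gamma I$. Take any $v\perp w$, and let $u_0=(R_0+\varepsilon I)^{-1}v$. Since $\langle u_0,H_0x_0\rangle=\langle v,w\rangle=0$, this is a test vector. Applying (7) and (9) repeatedly, we obtain vectors $u_k$ with
$$u_k\perp z_k,\qquad (R_k+\varepsilon I)u_k=v,\qquad \langle u_k,R_ku_k\rangle=\langle v,\varphi(R_0)v\rangle. \tag{18}$$

Let $(R_*,z_*)$ be a limit point. By Lemma 3, $\|R_*\|<|\varepsilon|$, so $u_k\to(R_*+\varepsilon I)^{-1}v$ along the corresponding subsequence. Since $R_*z_*=0$, passing to the limit in (18) gives
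$$\langle v,z_*\rangle=0,\qquad \langle v,\varphi(R_*)v\rangle=\langle v,\varphi(R_0)v\rangle\qquad\text{for all }v\perp w.$$
The first equality shows that $z_*$ is parallel to $w$, and hence $\varphi(R_*)w=0$. Together with the second equality, this proves (17) for $R_*$.

On the interval $|r|<|\varepsilon|$, we have $\sqrt{1-4\varepsilon\varphi(r)}=(\varepsilon-r)/(\varepsilon+r)$, and therefore $\psi(\varphi(r))=r$. Thus, (17) determines $R_*$ uniquely, and the bounded sequence $R_k$ converges. □

Equation (17) has the form of the single update (2). In the variable $\varphi(R)$, infinitely many BFGS iterations amount to one learning step, along a vector determined by the initial data.

Since $\varphi(r)=\varphi(\varepsilon^2/r)$, a large initial error turns into a small final error. This effect persists when the descent error varies.

**Theorem 3.** *Let Assumption 1 hold, let $0<|\varepsilon_k|\le\delta$ for all $k$, and let $a$ be the smallest modulus of an eigenvalue of $R_0$. Then, the BFGS residuals satisfy*
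$$\lim_{k\to\infty}\|R_k\|\le\frac{\delta^2}{\max\{a,\delta\}}. \tag{19}$$

**Proof of Theorem 3.** For $a\le\delta$, this is Lemma 3. Let $a>\delta$. Consider the form (6) with the two parameters $\delta^2/a$ and $a$, or with their negatives. In either case, $Q_0\ge0$, and the product of the parameters is $\delta^2\ge\varepsilon_k^2$.

By (8) and the bijectivity of (7), $Q_k\ge0$ on $z_k^\perp$ for all $k$. The same holds at a limit point $(R_*,z_*)$. An eigenvector of $R_*$ with eigenvalue $r\ne0$ is orthogonal to $z_*$, so $|r|\notin(\delta^2/a,a)$. Lemma 3 gives $|r|\le\delta<a$, and therefore $|r|\le\delta^2/a$. □

**Corollary 3.** *For BFGS, the constant (11) cannot be increased for any $n\ge2$, $0<a<b$, and $\delta\in(0,1)$, even in runs without accurate steps.*

**Proof of Corollary 3.** Take $\varepsilon_k=\delta$ for all $k$. If $s=a$, choose $R_0=aI$, so that $\|R_k\|\le a$. If $s=\delta^2/b<a$, then $b>\delta$. Choose distinct eigenvalues of $R_0$ in $[a,b]$ close to $b$, and choose $x_0$ satisfying Assumption 1. The bound (19) is then arbitrarily close to $s$. □

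## 5. Normalization of the Initial Matrix in the BFGS and DFP Methods

Let $H_0=KG$, where $G>0$ is fixed. The normalization proposed in [11] is of this form, with $G$ proportional to $A$.

**Theorem 4.** *Fix $\delta\in(0,1)$ and a point $x_0$ that is not orthogonal to any eigenvector of $G$. Consider runs with quasi-Newton steps only and $|\varepsilon_k|\ge\delta$ for all $k$.*

*1. There are constants $C$ and $K_0$, depending only on $G$ and $x_0$, such that for all $K\ge K_0$ and $k\ge n$,*
$$\frac{\delta^2}{K\|G\|}\le\|R_k^{BFGS}\|\le\frac CK,\qquad \frac{\delta^2}{K^2\|G\|^2}\le\|R_k^{DFP}\|\le\frac C{K^2}. \tag{20}$$

*2. If $K\|G\|<1-\delta$, then $\|R_k\|\ge\delta^2$ for all $k$ in both methods. If, in addition, $|\varepsilon_k|=\delta$ for all $k$, then $\lim\|R_k^{BFGS}\|\le\delta^2/(1-K\|G\|)$.*

**Proof of Theorem 4.** For large $K$, the spectrum of $R_0$ lies in $[1,K\|G\|]$, and $\Lambda=K\|G\|$. The lower bounds in (20) follow from Corollary 1. Statement 2 follows from Corollary 1 and Theorem 3, with $a=1-K\|G\|$ and $b=\sigma=1$.

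It remains to prove the upper bounds in (20). Let $\kappa=1/K$ and $G_k=\kappa H_k$. Then, $G_0=G$, $z_k=G_kx_k/\|G_kx_k\|$, and
$$G_{k+1}=W_kG_kW_k-\chi\,\frac{(W_kG_kz_k)(W_kG_kz_k)^T}{\langle z_k,G_kz_k\rangle}+\kappa z_kz_k^T, \tag{21}$$
where $\chi=0$ for BFGS and $\chi=1$ for DFP.

Let $l_0,\dots,l_{n-1}$ be the Lanczos basis obtained by orthonormalizing $z_0,Gz_0,\dots,G^{n-1}z_0$. It exists by the assumption on $x_0$. In this basis, $G$ is tridiagonal, with nonzero entries next to the diagonal.

Set $\kappa=0$ in (21), and allow any $\gamma_j\in[0,2]$. We claim that the following properties hold for $k\le n-1$:

- The matrix $G_k$ vanishes on $l_0,\dots,l_{k-1}$.
- Its remaining block is positive definite and agrees with that of $G$, except possibly in its first diagonal entry.
- The vector $G_kx_k$ is a nonzero multiple of $l_k$.

They hold for $k=0$. If they hold for $k<n-1$, then (21) either deletes the first row and column of the remaining block or takes the corresponding Schur complement. This preserves the first two properties. The calculation of (5), applied to that block, shows that $G_{k+1}x_{k+1}$ is a nonzero multiple of $W_kG_kl_k$, and hence of $l_{k+1}$.

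Thus, no denominator vanishes at $\kappa=0$. The vectors $z_0,\dots,z_{n-1}$ are therefore smooth functions of $(\kappa,\gamma_0,\dots,\gamma_{n-2})$ near the compact set $\{0\}\times[0,2]^{n-1}$. On this set, they are orthonormal. Consequently, uniformly in the $\gamma_j$,
$$\Pi=W_{n-1}\cdots W_0=O(\kappa).$$

For BFGS and $k\ge n$, Equation (2) gives $\|R_k\|\le\|\Pi\|^2\|R_0\|=O(\kappa)$. For DFP, Equation (3) gives $\|H_k^{-1}-I\|\le\|\Pi\|^2\|H_0^{-1}-I\|=O(\kappa^2)$, and hence $\|R_k\|=O(\kappa^2)$. □

Under its conditions, Theorem 4 leads to two conclusions.

1. A large initial matrix improves the learning, as proposed in [11], and (20) gives the exact order of the improvement.
2. The orthogonality of the learning vectors does not by itself determine which method learns better. For large $K$, the first $n$ vectors are almost orthogonal in both methods. However, BFGS projects a residual of order $K$, whereas DFP projects one of norm at most 1.

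## 6. The Lower Bound for Non-Quadratic Functions

For a general function, we choose coordinates in which $\nabla^2f(x^*)=I$. We define $\varepsilon_k$ by the ratio of slopes in (1) and keep the notation $R_k=H_k-I$.

**Theorem 5.** *Let $f$ be strongly convex with a Lipschitz continuous Hessian, and let $0<\delta\le\delta'<1$. Let $H_0>0$ satisfy the conditions of Corollary 1, and let $0<s'<s=\min\{a,\delta^2/b\}$. Then, $x^*$ has a neighborhood with the following property. For every BFGS run started in it at $x_0\ne x^*$, with quasi-Newton steps satisfying $\delta\le|\varepsilon_k|\le\delta'$, each $R_k$ has at least $n-1$ eigenvalues of modulus at least $s'$.*

**Proof of Theorem 5.** Let $g_k=\nabla f(x_k)$, $\Delta x=x_{k+1}-x_k$, and $\ell=\min\{1,\lambda_{\min}(H_0)\}$. Suppose that $\|g_k\|$ is small and the spectrum of $H_k$ lies in $[\ell/2,2\Lambda]$. All constants below are independent of $k$ and of the run.

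Let $\rho$ be the strong convexity constant. We have $\|x_k-x^*\|\le\|g_k\|/\rho$ and
$$\rho\|\Delta x\|^2\le\langle g_{k+1}-g_k,\Delta x\rangle\le2\|g_k\|\,\|\Delta x\|.$$
The Lipschitz condition therefore gives $g_{k+1}-g_k=\Delta x+O(\|g_k\|\,\|\Delta x\|)$.

Compare this step with the step of Section 2 taken from the point $g_k$, with the same $H_k$ and $\varepsilon_k$. The latter produces
$$\bar g=W_kg_k+\varepsilon_k\langle g_k,z_k\rangle z_k,\qquad \bar R=W_kR_kW_k,$$
and a next direction $\bar z$. Since $|\langle g_k,z_k\rangle|\ge\ell\|g_k\|/(4\Lambda)$, there is a constant $\vartheta<1$ with $\delta\|g_k\|\le\|\bar g\|\le\vartheta\|g_k\|$. The BFGS equation is smooth in the step and the gradient difference, and it is invariant under their common scaling. It follows that
$$g_{k+1}=\bar g+O(\|g_k\|^2),\quad R_{k+1}=\bar R+O(\|g_k\|),\quad z_{k+1}=\bar z+O(\|g_k\|). \tag{22}$$

The update (2) does not enlarge the convex hull of the spectrum of $H_k$ and the number 1. Hence, for small $\|g_0\|$, induction with (22) shows that our suppositions persist and that $\|g_k\|$ decreases geometrically. In particular, $\sum_k\|g_k\|=O(\|g_0\|)$.

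Let $R_0>0$. In the negative case, the same argument applies with $s,b$ replaced by $-s,-b$. Define
$$D(R,z)=\lambda_{\max}\big(W(z)(R-sI)(R-bI)W(z)\big)\ge0 .$$
We have $D(R_0,z_0)=0$. The map (7) is a bijection from $z_k^\perp$ onto $\bar z^\perp$ and does not decrease norms. Since $sb\le\delta^2$, it does not increase the form (6) with parameters $s,b$. Therefore, $D(\bar R,\bar z)\le D(R_k,z_k)$.

The function $D$ is Lipschitz continuous for bounded $R$ and unit $z$. Summing the errors in (22), we obtain $D(R_k,z_k)\le C\|g_0\|$ for all $k$. By the Courant–Fischer theorem, at least $n-1$ eigenvalues $r$ of $R_k$ satisfy $(r-s)(r-b)\le C\|g_0\|$. This excludes $r<s'$ once $C\|g_0\|<(s-s')(b-s')$. □

## 7. Numerical Example

To illustrate Theorem 2, let $f(x)=\frac12\|x\|^2$, $H_0=\operatorname{diag}(1,\,0.1)$, $x_0=(0.1,\,1)$, and $\gamma=1/2$. Then, $w$ is parallel to $(-4,5)$, and $\varphi(R_0)=\operatorname{diag}(0,-45/8)$.

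The nonzero eigenvalue of the right-hand side of (17) is $-90/41$. The nonzero eigenvalue of $R_\infty$ is therefore $\psi(-90/41)\approx-0.1989$. Table 1 shows the first iterations.

**Table 1.** BFGS iterations at $\gamma=1/2$. The last column is given by Theorem 2.

| $k$ | 0 | 1 | 2 | 3 | 4 | Limit |
|---|---|---|---|---|---|---|
| Nonzero eigenvalue of $R_k$ | −0.9000 | −0.4500 | −0.2486 | −0.2071 | −0.2003 | −0.1989 |
| Polar angle of $z_k$, degrees | 45.0 | 87.0 | 111.1 | 121.6 | 125.8 | 128.7 |

The learning vectors align with $w$, and an error of about 20% remains in the orthogonal direction.

## 8. Conclusions

On quadratic functions, the accuracy of the one-dimensional descent limits the accuracy of matrix learning. For a definite initial residual, BFGS and DFP cannot pass the level (11) before making $n-1$ accurate descents or orthogonalizations. The count given in [11] is therefore optimal, and for BFGS the level is also optimal.

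For generic data and a constant nonzero descent error, the limiting BFGS matrix is given by one projection, Equation (17). For generic data and descent errors bounded away from zero, a large normalization factor $K$ reduces the residual to order $1/K$ in BFGS and $1/K^2$ in DFP, and no further.

We have not obtained a closed form for the limit of the DFP matrices, and our result for non-quadratic functions is local. Both questions remain open for further study.
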